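# ON THE ERROR LAWS THAT ALLOW A RANDOM OBSERVATION PROCESS TO FIND A MAXIMUM

Claude

*Autonomous unpublished manuscript*

## Summary

Yamazoe [1] constructed a process whose sampling density concentrates, with probability one, at the maximum point of a regression function. Unlike Kiefer and Wolfowitz [2], he did not need unimodality. He assumed that the maximum is well separated, that the function is continuous at the maximum point, and that an even moment of the errors is bounded. We keep the first two assumptions and replace the third by a necessary and sufficient condition.

Let the error law vary measurably over $[0,1)^d$ within a given family $\mathcal G$ of laws with mean zero. A consistent procedure that never observes a point twice exists if and only if no member of $\mathcal G$ is a weak limit of mixtures of members shifted to the left by at least a fixed positive amount (Theorem 2). When points may be observed repeatedly, a consistent procedure exists if and only if the mean has a consistent lower confidence bound in the location family generated by $\mathcal G$ (Theorem 3). The two criteria differ, and each yields a procedure that converges almost surely. For families defined by bounds on convex moments, both reduce to uniform integrability of the lower tails, even if only smooth regression functions are considered (Theorem 4). One explicit process, different from that of [1], covers all families with uniformly integrable lower tails and all symmetric errors with finite means (Theorem 1).

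Later work gives sufficient conditions on the errors for particular search methods; see Devroye [3], [4], Devroye and Krzyżak [5] for additive noise, [6] for one observation per point, and recently [7]. Necessary and sufficient conditions are known for the domain [8] and for the class of regression functions [9], under boundedness or moment assumptions on the errors. To our knowledge the families of error laws have not been characterized before. The ideas borrowed from the theory of testing are credited where they are used.

## 1. Notation and definitions

The set $\mathcal X=[0,1)^d$ is the *cell* of level $0$. The cells of level $m+1$ are the half-open boxes obtained by halving the cells of level $m$, the coordinate directions being used in cyclic order. There are $2^m$ cells of level $m$, and their diameters tend to $0$. Neighbourhoods are taken relative to $\mathcal X$.

For a law $Q$ on the line, $\mu(Q)$ is its mean and $Q+\theta$ is its translate by $\theta$. For a bounded Borel function $f$ of $r=r(f)$ real variables, put $Q[f]=\int f\,dQ^{\otimes r}$.

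A *model* is a family $F=(F_x;\ x\in\mathcal X)$ of laws with finite means $M(x)$, such that $F_x(A)$ is Borel in $x$ for each Borel set $A$. Its *error laws* are $G_x=F_x-M(x)$. The conditions on $M$ are those numbered (15) and (16) in [1]: there is a point $x_0$ such that

$$\sup_{x\notin E}M(x)<M(x_0)\quad\text{for every neighbourhood } E \text{ of } x_0, \tag{1}$$

$$M \text{ is continuous at } x_0 . \tag{2}$$

Let $\mathcal G$ be any nonempty family of laws with mean zero. A *$\mathcal G$-model* is a model that satisfies (1) and (2) and has $G_x\in\mathcal G$ for all $x$. We write

$$\mathcal P(a)=\{G+\theta;\ G\in\mathcal G,\ \theta\le a\},\qquad \mathcal P=\bigcup_a\mathcal P(a).$$

A *procedure* uses a uniform random number $u$. It chooses $x_n\in\mathcal X$ as a Borel function of $(u,y_1,\dots,y_{n-1})$ and receives a response $y_n$ whose conditional law, given these variables, is $F_{x_n}$. It then reports an estimate $\bar x_n\in\mathcal X$, a Borel function of $(u,y_1,\dots,y_n)$. The resulting probability is denoted by $\mathrm P_F$.

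The procedure is *consistent for $\mathcal G$* if $\bar x_n\to x_0$ in probability in every $\mathcal G$-model. It is *without replication* if $x_1,x_2,\dots$ are a.s. distinct in every $\mathcal G$-model. It is a *random observation process* if, as in [1], $x_{n+1}$ has a conditional density $\beta_n$ given $x_1,y_1,\dots,x_n,y_n$. Such a process is without replication.

Fix any sequence with

$$0<\varepsilon_n\le1,\qquad \varepsilon_n\to0,\qquad \sum_{n=0}^\infty\varepsilon_n=\infty. \tag{3}$$

A procedure *converges strongly* in a model if, with probability one,

$$\bar x_n\to x_0\quad\text{and}\quad \mathrm P_F\{x_{n+1}\notin E\mid x_1,y_1,\dots,x_n,y_n\}\le\varepsilon_n\ \text{ for all large } n, \tag{4}$$

for every neighbourhood $E$ of $x_0$. For a random observation process, the second statement reads $\int_E\beta_n\,dx\ge1-\varepsilon_n$. Thus (4) contains the two conclusions (19) and (20) of [1].

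A *test* is a pair $(a,f)$, where $a$ is real and $f$ is a Borel function of finitely many real variables with $|f|\le1$. It is *valid* if $Q[f]\le0$ for all $Q\in\mathcal P(a)$. A set of valid tests is *complete* if, for every $Q\in\mathcal P$ and $c<\mu(Q)$, it contains a test $(a,f)$ with $a>c$ and $Q[f]>0$.

Our processes are built from nonempty finite sets of tests $\mathcal T_1,\mathcal T_2,\dots$. Let $r_m$ be the largest $r(f)$ occurring in $\mathcal T_m$, and let

$$k(m)=\left\lceil 2m^4\log\left(2^{2m+1}\,\#\mathcal T_m\right)\right\rceil .$$

There are two versions. In the *uniform version*, $\lambda_B$ is the uniform law on the cell $B$. In the *corner version*, it is the unit mass at the lower corner of $B$. In either case put $F_B=\int F_x\,\lambda_B(dx)$.

Set $B_0^*=\mathcal X$. Stage $m=1,2,\dots$ runs as follows.

i) When $n$ observations have been made in all, pick a cell $B$ of level $m$. With probability $\varepsilon_n$ pick it uniformly among all these cells, and otherwise uniformly among the two halves of $B^*_{m-1}$. Draw $x_{n+1}$ from $\lambda_B$. Continue until each cell of level $m$ has been picked at least $k(m)r_m$ times in this stage.

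ii) For each such cell $B$ and each $(a,f)\in\mathcal T_m$, divide the first $k(m)r(f)$ responses from $B$ in this stage into $k(m)$ consecutive blocks. Let $\bar f(B)$ be the average of $f$ over the blocks, and put

$$S_m(B)=\max\{a;\ (a,f)\in\mathcal T_m,\ \bar f(B)\ge m^{-2}\},\qquad \max\emptyset=-\infty .$$

iii) Let $B_m^*$ be the first cell of level $m$, in a fixed order, that maximizes $S_m$.

The estimate $\bar x_n$ is the centre of the latest selected cell $B_m^*$. The uniform version is a random observation process, whose density during stage $m$ is

$$\beta_n(x)=\varepsilon_n+(1-\varepsilon_n)\,2^{m-1}\,1_{B^*_{m-1}}(x).$$

## 2. On the selected cells $B_m^*$

We use Hoeffding's inequality [10]: the average of $k$ independent variables with values in $[-1,1]$ exceeds its mean by $s>0$ or more with probability at most $\exp(-ks^2/2)$.

**LEMMA 1.** *Let a model satisfy* (1), *and consider either version of the process. Suppose that, for every $\eta>0$, the following hold for all large $m$.*

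(5) *If $(a,f)\in\mathcal T_m$, $B$ is a cell of level $m$ and $M\le a-\eta$ on $B$, then $F_B[f]\le0$.*

(6) *There are $(a,f)\in\mathcal T_m$ with $a>M(x_0)-\eta$ and a cell $B$ of level $m$ with $F_B[f]\ge2m^{-2}$.*

*Then the process converges strongly in this model.*

*Note.* Forced exploration of vanishing frequency goes back to Robbins [11]. Cowan and Katehakis [12] showed, for finitely many populations, that it can be made arbitrarily sparse.

PROOF. We realize the process by means of the following independent variables. For each $n$, take a coin with success probability $\varepsilon_n$, a uniform point $v_n\in\mathcal X$, and a fair coin. On a success we pick the cell containing $v_n$, and otherwise the fair coin picks a half of $B^*_{m-1}$. For each cell $B$, take an i.i.d. sequence of pairs $(x,y)$ with law $\lambda_B(dx)F_x(dy)$, and use the next pair whenever $B$ is picked.

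By (3) and the second Borel–Cantelli lemma, every cell a.s. contains $v_n$ for infinitely many successful $n$. Hence every stage ends.

In this realization $\bar f(B)$ is an average of $k(m)$ independent variables with mean $F_B[f]$. The probability that $|\bar f(B)-F_B[f]|\ge m^{-2}$ for some test in $\mathcal T_m$ and some cell of level $m$ is therefore at most

$$2^m\cdot\#\mathcal T_m\cdot2\exp\{-k(m)/(2m^4)\}\le2^{-m}.$$

So a.s. all these deviations are less than $m^{-2}$ from some stage on. Fix such an outcome and $\eta>0$.

For large $m$, (6) gives $S_m(B_m^*)>M(x_0)-\eta$. A test $(a,f)$ that attains $S_m(B_m^*)$ has $\bar f(B_m^*)\ge m^{-2}$, and hence $F_{B_m^*}[f]>0$. By (5), $B_m^*$ contains a point $x$ with

$$M(x)>a-\eta>M(x_0)-2\eta .$$

Since $\eta$ is arbitrary, (1) shows that the distance from $x_0$ to $B_m^*$ tends to $0$. The diameters also tend to $0$, so $B_m^*$ eventually lies in any given neighbourhood of $x_0$. During stage $m+1$, the conditional probability of observing outside $B_m^*$ is at most $\varepsilon_n$. This proves (4). ∎

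**LEMMA 2.** *Suppose that $\mathcal G$ admits a countable complete set of valid tests, and let $\mathcal T_m$ consist of the first $m$ of them. Then the corner version converges strongly in every $\mathcal G$-model. If $r(f)=1$ for all the tests, so does the uniform version.*

PROOF. If $M\le a$ on $B$, then $F_x[f]\le0$ for all $x\in B$ by validity. In the corner version $F_B[f]$ is one of these numbers. In the uniform version with $r(f)=1$ it is their average. Thus (5) holds.

For (6), put $c=M(x_0)-\eta$. By (2) there is a cell $J$ on which $M>c$. By completeness, every $x\in J$ has a test $(a,f)$ with $a>c$ and $F_x[f]>0$.

In the corner version, take for $x$ the lower corner of $J$. It is the lower corner of a cell of every higher level, and (6) follows.

In the uniform version, $J$ is covered by the countably many Borel sets $\{x;\ F_x[f]>0\}$ belonging to tests with $a>c$. One of them has positive Lebesgue measure. By the martingale convergence theorem, it contains a point $x$ such that $F_B[f]\to F_x[f]>0$ along the cells $B$ containing $x$. Again (6) follows. ∎

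## 3. On models that mislead a procedure

Let $t(x)$ be the first coordinate of $x$, and let $x^\circ=(1/4,\dots,1/4)$. Fix $G_*\in\mathcal G$ and $\gamma>0$, and put

$$M^\circ(x)=-16\gamma|x-x^\circ|^2,\qquad F^\circ_x=G_*+M^\circ(x).$$

Then $-9d\gamma\le M^\circ\le0$, and $M^\circ\le-\gamma$ where $t\ge1/2$.

Let $\mathcal D$ be the class of models $F$ such that $F_x=F_x^\circ$ when $t(x)<1/2$ and $F_x\in\mathcal P(-\gamma)$ when $t(x)\ge1/2$. Let $\mathcal D^\circ$ be the subclass with regression function $M^\circ$. Every member of $\mathcal D$ is a $\mathcal G$-model with maximum point $x^\circ$ and maximum value $0$.

**LEMMA 3.** *Let a procedure be given, and let $\mathcal C$ be $\mathcal D$ or $\mathcal D^\circ$. Suppose that*

(7) *for every $F\in\mathcal C$, every cell $I\subset\{t\ge1/2\}$ and every $N$, there are $n\ge N$ and $F'\in\mathcal C$, equal to $F$ off $I$, with $\mathrm P_{F'}\{\bar x_n\in I\}>3/4$.*

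*Then there is $F\in\mathcal C$ such that $\mathrm P_F\{t(\bar x_n)\ge1/2\}>1/2$ for infinitely many $n$. In this model $\bar x_n$ does not tend to $x^\circ$ in probability.*

PROOF. This is a diagonal argument of the usual kind. Start with $F^{0}=F^\circ$ and $s_1=1/2$. Given $F^{j-1}\in\mathcal C$ and $s_j<1$, choose a cell $I_j\subset\{t\ge s_j\}$ with $\sup_{I_j}t<1$. By (7) there are $n_j\ge j$ and $F^j\in\mathcal C$, equal to $F^{j-1}$ off $I_j$, with $\mathrm P_{F^j}\{\bar x_{n_j}\in I_j\}>3/4$.

Since $t<1$ on $\mathcal X$, we can choose $s_{j+1}\in(\sup_{I_j}t,\,1)$ so close to $1$ that

$$\mathrm P_{F^j}\{\bar x_{n_j}\in I_j,\ \ t(x_i)<s_{j+1}\text{ for all } i\le n_j\}>1/2. \tag{8}$$

The cells $I_j$ are disjoint. Let $F$ equal $F^j$ on $I_j$ for each $j$, and $F^\circ$ elsewhere. Then $F\in\mathcal C$, and $F=F^j$ on $\{t<s_{j+1}\}$. The event in (8) therefore has the same probability under $F$ as under $F^j$. ∎

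The next lemma supplies a random function that satisfies (1) and (2) but has an independent component on every scale. Let $I$ be a cell. A subcell $j$ levels below $I$ is said to have *depth* $j$, and $B_j(x)$ denotes the subcell of depth $j$ containing $x$. Attach to the subcells of positive depth independent variables $\xi_B$, uniform on $(0,1)$, and put

$$W(x)=\sum_{j=1}^\infty2^{-j}\xi_{B_j(x)},\qquad x\in I. \tag{9}$$

Then $W$ is a Borel function with $0<W<1$.

**LEMMA 4.** *With probability one there is an interior point $x^*$ of $I$ at which $W$ is continuous, and such that $\sup_{I\setminus E}W<W(x^*)$ for every neighbourhood $E$ of $x^*$.*

PROOF. Put $w(B)=\sup_BW$. The oscillation of $W$ on a cell of depth $j$ is at most $2^{-j}$. Also $w(B)$ is the limit of the maxima over $B$ of the partial sums in (9), so it is a random variable.

Let $B'$ and $B''$ be the two halves of a cell, and let $j$ be their depth. Then $w(B')-w(B'')$ is the sum of $2^{-j}\xi_{B'}$ and a variable independent of $\xi_{B'}$. Hence a.s. none of these differences vanishes.

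Starting from $I$, pass at each step to the half with the larger value of $w$. This gives cells $J_1\supset J_2\supset\cdots$ with $w(J_j)=w(I)$. The law of $(\xi_B)$ is invariant under the automorphisms of the binary tree of subcells, so $J_j$ is uniformly distributed over the $2^j$ cells of depth $j$. The successive choices are thus independent fair coin tosses.

It follows that a.s., in each coordinate direction, both the lower and the upper half are chosen infinitely often. The cells $J_j$ then shrink to a point $x^*$ interior to all of them. By the bound on the oscillation, $W$ is continuous at $x^*$ and $W(x^*)=w(I)$. Finally, $I\setminus J_j$ is the union of $j$ rejected halves, each of which has $w<w(I)$. ∎

## 4. Estimation of the maximum point

A family $\mathcal U$ of laws with mean zero has *uniformly integrable lower tails* if

$$\lim_{T\to\infty}\ \sup_{G\in\mathcal U}\int_{z<-T}|z|\,dG(z)=0 . \tag{10}$$

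The empty family is allowed. Let $\psi_m(z)=\max\{-m,\min(z,m)\}$.

**THEOREM 1.** *Consider the uniform version of the process in which $\mathcal T_m$ consists of the tests $(a,f)$ with*

$$f(y)=\psi_m(y-a)/m,\qquad a=i/m,\quad i=0,\pm1,\dots,\pm m^2 .$$

*It converges strongly in every model that satisfies* (1) *and* (2) *and whose non-symmetric error laws satisfy* (10).

*Note.* The function $\psi_m$ is Huber's [13]. Truncation is also a familiar remedy for heavy tails in sequential allocation [14].

PROOF. We verify the conditions of Lemma 1. Let $\eta>0$.

If $M(x)\le a-\eta$, then $mF_x[f]\le\int\psi_m(z-\eta)\,dG_x$. For symmetric $G_x$ this is at most $0$, because $\psi_m$ is odd and nondecreasing. For the other error laws and $m\ge\eta$, we use

$$\psi_m(z-\eta)\le z-\eta+|z|\,1\{z<\eta-m\}.$$

By (10), the integral is then at most $0$ for all large $m$, uniformly in $x$. Averaging over $B$ gives (5).

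By (2) there is a cell $J$ on which $M>M(x_0)-\eta/3$. For large $m$, some test in $\mathcal T_m$ has $M(x_0)-\eta<a<M(x_0)-2\eta/3$. For this test and $x\in J$,

$$mF_x[f]\ge g_m(x)=\int\psi_m(z+\eta/3)\,dG_x(z).$$

By dominated convergence, $g_m(x)\to\eta/3$ for each $x$. Moreover $g_m(x)\ge0$ if $G_x$ is symmetric, and $g_m(x)\ge-\int_{z<0}|z|\,dG_x$ otherwise. By (10), the functions $g_m$ therefore have a common lower bound.

Fatou's lemma now shows that the average of $g_m$ over $J$ exceeds $\eta/4$ for large $m$. Hence some cell $B\subset J$ of level $m$ has $F_B[f]>\eta/(4m)$, and this is at least $2m^{-2}$ for large $m$. This is (6). ∎

We turn to an arbitrary family. No measurability, convexity or domination of $\mathcal G$ is assumed.

**THEOREM 2.** *For a nonempty family $\mathcal G$ of laws with mean zero, the following are equivalent.*

(a) *Some procedure without replication is consistent for $\mathcal G$.*

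(b) *Some random observation process converges strongly in every $\mathcal G$-model.*

(c) *For every $\delta>0$, no member of $\mathcal G$ is a weak limit of finite mixtures of laws in $\mathcal P(-\delta)$.*

*Note.* The use of convex hulls and separation in testing is due to Le Cam and Kraft [15]. Criteria in the weak topology appear in [16] and [17]. For ordinary testing, the weak closure of the convex hull does not in general give the right criterion [18]. It does so here because the unknown regression function can blur the responses.

PROOF. Clearly (b) implies (a).

*(c) implies (b).* Let $a$ be rational, and let $Q\in\mathcal P$ have $\mu(Q)>a$. By (c) and a translation, $Q$ lies outside the weak closure of the convex hull of $\mathcal P(a)$. Apply the Hahn–Banach theorem in the space of finite signed measures, with the topology induced by the bounded continuous functions. It gives a bounded continuous function $f$ of one variable with

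$$Q[f]>\sup_{R\in\mathcal P(a)}R[f].$$

After subtracting the supremum from $f$ and rescaling, we have a valid test $(a,f)$ with $Q[f]>0$.

For fixed $a$, the weakly open sets $\{R;\ R[f]>0\}$ obtained in this way cover $\{Q\in\mathcal P;\ \mu(Q)>a\}$. The space of laws on the line is separable and metrizable, so countably many of them suffice. Taking the union over rational $a$, we get a countable complete set of valid tests with $r(f)=1$. Lemma 2 gives (b).

*(a) implies (c).* Take a procedure as in (a). Suppose that $Q_i\to G\in\mathcal G$ weakly, where each $Q_i$ is a finite mixture of laws in $\mathcal P(-\delta)$. Put $\gamma=\delta/2$. We shall prove (7) for $\mathcal C=\mathcal D$, which contradicts consistency by Lemma 3.

Let $F$, $I$ and $N$ be given. With $W$ as in (9), let $F^\xi$ equal $F$ off $I$, and put

$$F^\xi_x=G+\gamma W(x),\qquad x\in I .$$

The regression function is positive on $I$ and at most $0$ elsewhere. By Lemma 4, for almost every $\xi$ this is a $\mathcal G$-model whose maximum point is interior to $I$.

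Let $\mathrm P$ be the probability obtained by first drawing $\xi$ and then running the procedure in $F^\xi$. By consistency and bounded convergence, there is $n\ge N$ with $\mathrm P\{\bar x_n\in I\}>7/8$. The points $x_1,\dots,x_n$ are a.s. distinct. We can therefore choose $j$ so large that

$$\mathrm P(A)>13/16, \tag{11}$$

where $A$ is the event that $\bar x_n\in I$ and no two of $x_1,\dots,x_n$ lie in the same subcell of $I$ of depth $j$.

Let $h=\gamma2^{-j}$, and let $U$ be the uniform law on $(0,h)$. The convolution $Q_i*U$ has density $Q_i\big((y-h,y)\big)/h$. This tends to the density of $G*U$ for all but countably many $y$. By Scheffé's theorem, some $Q=Q_i$ satisfies

$$\sup_{C\ \mathrm{Borel}}\big|(Q*U)(C)-(G*U)(C)\big|\le\frac1{16n}. \tag{12}$$

Write $Q=\sum_lq_lR_l$ with $R_l\in\mathcal P(-\delta)$. Give the subcells $B$ of depth $j$ labels $l(B)$ with distribution $(q_l)$, independent of one another and of $\xi$. Let $F^{\xi,l}$ equal $F$ off $I$, and put

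$$F^{\xi,l}_x=R_{l(B_j(x))}+\gamma W(x),\qquad x\in I .$$

The means on $I$ are at most $-\delta+\gamma=-\gamma$, so every realization belongs to $\mathcal D$. Let $\mathrm P'$ be the probability obtained by drawing $(\xi,l)$ and running the procedure in $F^{\xi,l}$.

To compare $\mathrm P$ and $\mathrm P'$, condition on $u$ and on all $\xi_B$ of depth other than $j$. Then

$$\gamma W(x)=V(x)+h\,\xi_{B_j(x)}$$

with a fixed function $V$. When a subcell $B$ of depth $j$ is entered for the first time, at a point $x$, the variables $\xi_B$ and $l(B)$ have not yet been used and are independent of the past. The response therefore has conditional law $(G*U)+V(x)$ under $\mathrm P$, and $(Q*U)+V(x)$ under $\mathrm P'$. Off $I$ the two conditional laws coincide.

By (12), the two runs can be coupled so that, as long as no such subcell is entered twice, they separate at each step with conditional probability at most $1/(16n)$. With (11) this gives

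$$\mathrm P'\{\bar x_n\in I\}\ge\mathrm P'(A)\ge\mathrm P(A)-1/16>3/4 .$$

Hence some realization $F'=F^{\xi,l}$ has $\mathrm P_{F'}\{\bar x_n\in I\}>3/4$, and (7) is proved. ∎

**THEOREM 3.** *Let $0<\alpha<1$. For a nonempty family $\mathcal G$ of laws with mean zero, the following are equivalent.*

(a) *Some procedure, with replication allowed, is consistent for $\mathcal G$.*

(b) *Some procedure, with replication allowed, converges strongly in every $\mathcal G$-model.*

(c) *There are Borel functions $L_n:\mathbb R^n\to[-\infty,\infty)$ such that every $Q\in\mathcal P$ satisfies*

$$Q^{\otimes n}\{L_n>\mu(Q)\}\le\alpha\ \text{ for all } n,\qquad Q^{\otimes n}\{L_n>c\}\to1\ \text{ for all } c<\mu(Q). \tag{13}$$

*Note.* Bahadur and Savage [19] showed that such bounds do not exist for the family of all laws with finite mean. Donoho [20] studied functionals that admit confidence bounds on one side only.

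PROOF. Again (b) implies (a). If (c) holds, the tests $(a,\,1\{L_n>a\}-\alpha)$, with $a$ rational and $n\ge1$, form a countable complete set of valid tests. Lemma 2 then gives (b).

Suppose that (a) holds. Let $\delta>0$ and take $\gamma=\delta$. By Lemma 3, (7) fails for $\mathcal C=\mathcal D$. So there are $F\in\mathcal D$, a cell $I\subset\{t\ge1/2\}$ and $N$ such that

$$\mathrm P_{F'}\{\bar x_n\in I\}\le3/4\quad\text{for all } n\ge N\text{ and all } F'\in\mathcal D\text{ equal to } F\text{ off } I. \tag{14}$$

Let $x_I$ be the centre of $I$. Given numbers $w_1,\dots,w_n$, run the procedure with the following responses: $y_i=w_i-|x_i-x_I|$ if $x_i\in I$, and $y_i$ is drawn from $F_{x_i}$ otherwise. Let $\varphi_n(w_1,\dots,w_n)$ be the probability that $\bar x_n\in I$ in this run. It is a Borel function.

For $Q\in\mathcal P$, let $F^Q$ equal $F$ off $I$, and put $F^Q_x=Q-|x-x_I|$ on $I$. If the $w_i$ are independent with law $Q$, the run just described is a run in $F^Q$. Hence

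$$Q[\varphi_n]=\mathrm P_{F^Q}\{\bar x_n\in I\}.$$

If $Q\in\mathcal P(-\delta)$, then $F^Q\in\mathcal D$. By (14), the tests $(-\delta,\ \varphi_n-3/4)$ with $n\ge N$ are therefore valid. If $\mu(Q)>0$, then $F^Q$ is a $\mathcal G$-model with maximum point $x_I$, so $Q[\varphi_n]\to1$.

Carry out this construction for each rational $\delta>0$. Translate the resulting tests by every rational $\theta$, replacing $(a,f)$ by $\big(a+\theta,\ f(\cdot-\theta,\dots,\cdot-\theta)\big)$. We obtain countably many valid tests $(a_j,f_j)$, $j=1,2,\dots$. They form a complete set, since for $c<\mu(Q)$ there are rationals with $c<\theta-\delta<\theta<\mu(Q)$.

Given a sample of size $n$, consider each $j\le n$ for which $k=\lfloor n/r(f_j)\rfloor\ge1$. Say that test $j$ is *passed* if the average of $f_j$ over the first $k$ disjoint blocks exceeds $\{2\log(2^j/\alpha)/k\}^{1/2}$. Let $L_n$ be the largest $a_j$ among the tests passed, or $-\infty$ if there is none.

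If $a_j>\mu(Q)$, then $Q[f_j]\le0$. By Hoeffding's inequality, test $j$ is then passed with probability at most $\alpha2^{-j}$. Summing over $j$ gives the first part of (13). The second part follows from completeness and the law of large numbers. ∎

Call $\mathcal G$ *hereditary* if, together with a law $G$, it contains every law $H$ with mean zero such that $\int\phi\,dH\le\int\phi\,dG$ for all convex $\phi$. Any family defined by bounds $\int\phi_i\,dG\le V_i$ with convex $\phi_i$ is hereditary. This includes the moment condition of [1], and also Orlicz, sub-Gaussian and one-sided conditions. For hereditary families, the process of Theorem 1 succeeds whenever any procedure does.

**THEOREM 4.** *Let $\mathcal G$ be hereditary. If it satisfies* (10), *the process of Theorem 1 converges strongly in every $\mathcal G$-model. If it does not, then for every procedure, with or without replication, there is a $\mathcal G$-model in which $\bar x_n$ does not tend to $x_0$ in probability. This model can be chosen with $M$ infinitely differentiable and each $F_x$ carried by at most two points.*

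PROOF. The first assertion is contained in Theorem 1. For the second we use the rare distant atom of [19].

If (10) fails, there is $\delta>0$ such that, for every $T>\delta$, some $G\in\mathcal G$ has $\int_{z<-T}|z|\,dG\ge\delta$. Let $z$ have law $G$. With the help of an independent uniform variable, choose an event $D\subset\{z<-T\}$ with $\mathrm E(z1_D)=-\delta$. Its probability $p$ satisfies $0<p\le\delta/T$.

The variable $\mathrm E(z\mid1_D)$ equals $\delta/(1-p)$ with probability $1-p$, and $-\delta/p$ with probability $p$. By Jensen's inequality and heredity, its multiples by constants in $[0,1]$ have laws in $\mathcal G$. Thus, for arbitrarily small $p$ and all $0\le b\le\delta$, the family contains the law $H_{p,b}$ with mass $1-p$ at $b$ and mass $p$ at $-b(1-p)/p$.

Let $\mathcal G'$ consist of the members of $\mathcal G$ carried by at most two points. Suppose that some procedure has $\bar x_n\to x_0$ in probability in every $\mathcal G'$-model with infinitely differentiable $M$. We apply Section 3 to $\mathcal G'$, with $G_*$ the unit mass at $0$ and $\gamma=\delta/(9d+1)$. By Lemma 3, a contradiction follows once (7) is proved for $\mathcal C=\mathcal D^\circ$.

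Let $F$, $I$ and $N$ be given. Take an infinitely differentiable function $\chi$ with values in $[0,1]$ and compact support in the interior of $I$, which equals $1$ exactly at the centre of $I$. Put $b=\chi\,(\gamma-M^\circ)$. Then

$$0\le b\le\delta,\qquad M^\circ+b=(1-\chi)M^\circ+\chi\gamma\le\chi\gamma .$$

Hence $M^\circ+b$ satisfies (1) and (2) at the centre of $I$.

Consider the model that equals $F$ off $I$ and has the error-free response $M^\circ(x)+b(x)$ on $I$. It is a $\mathcal G'$-model with regression function $M^\circ+b$. So, for some $n\ge N$, the event $\bar x_n\in I$ has probability greater than $7/8$ in this model.

Now choose $p<1/(8n)$ as above. Let $F'$ equal $F$ off $I$, and put $F'_x=H_{p,b(x)}+M^\circ(x)$ on $I$. Then $F'\in\mathcal D^\circ$, and a response at $x\in I$ equals $M^\circ(x)+b(x)$ with probability at least $1-p$. Therefore

$$\mathrm P_{F'}\{\bar x_n\in I\}>7/8-np>3/4,$$

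which is (7). ∎

*Remark* 1. The condition $\int z^{2r}dG_x\le V$ of [1] implies (10). So does a bound on $\int_{z<0}|z|\log(1+|z|)\,dG_x$, with no further restriction on the upper tail. On the other hand, the bounds $z\le1$ and $\int|z|\,dG_x\le2$ together suffice for no procedure. They define a hereditary family that contains every $H_{p,1}$, and (10) fails for it.

2\. Replication can be indispensable. Let $\mathcal G$ consist of all laws with mean zero whose support has exactly two points. Letting $p\to0$ in $H_{p,b}+\theta$, with $b>0$ and $\theta\le-1$, we obtain any unit mass as a limit. Every member of $\mathcal G$ is therefore a weak limit of finite mixtures from $\mathcal P(-1)$. By Theorem 2, no procedure without replication is consistent.

Yet (13) holds with $\alpha=1/4$. If the sample shows exactly two values $v<v'$, the larger with relative frequency $q_n$, put $L_n=v+(v'-v)(q_n-n^{-1/2})$. Otherwise put $L_n=-\infty$. Chebyshev's inequality and the law of large numbers give (13), so Theorem 3 applies.

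3\. Theorem 2 also covers asymmetric errors of unbounded scale. Let $p>1$ and $K\ge1$, and let $\mathcal G$ consist of the laws with mean zero and

$$\int|z|^p\,dG\le K\Big(\int|z|\,dG\Big)^p .$$

This allows $y=M(x)+\sigma(x)z$, with the law of $z$ in $\mathcal G$ and an arbitrary Borel function $\sigma$. We check condition (c).

For $R=H+\theta$ with $H\in\mathcal G$, put $s=\int|z|\,dH+|\theta|$. Then $\int|y|\,dR\ge\max(|\theta|,\,s-2|\theta|)\ge s/3$ and $\int|y|^p\,dR\le Ks^p$. Hölder's inequality gives $R\{|y|\ge s/6\}\ge c$, where $c>0$ depends only on $p$ and $K$.

Suppose that finite mixtures $Q_i$ from $\mathcal P(-\delta)$ tend weakly to $G\in\mathcal G$. Fix $T$, and delete from $Q_i$ the components with $s>6T$. The deleted weight is at most $Q_i\{|y|\ge T\}/c$. The remaining measures have bounded $p$th moments, so a subsequence converges, together with its first moments, to a measure $\nu_T\le G$. It satisfies

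$$\nu_T(\mathbb R)\ge1-G\{|y|\ge T\}/c,\qquad\int y\,d\nu_T\le-\delta\,\nu_T(\mathbb R).$$

As $T\to\infty$, the mass of $G-\nu_T$ tends to $0$. Since $0\le G-\nu_T\le G$, we get $\int y\,d\nu_T\to\mu(G)=0$. This gives $0\le-\delta$, which is impossible.

4\. The divergence in (3) cannot be dropped, even for standard normal errors. Suppose that $\sum\varepsilon_n<\infty$ and that (4) holds in $F^\circ$ with such errors. By the conditional Borel–Cantelli lemma, for some $N$ the event

$$\{\bar x_n\to x^\circ,\ \ t(x_n)<1/2\text{ for all } n>N\}$$

has positive probability. Change $M^\circ$ on $\{t\ge1/2\}$ so that (1) and (2) hold at a point there. The laws of $(u,y_1,\dots,y_N)$ in the two models are equivalent, and the conditional probability of the event given these variables is unchanged. So the event still has positive probability, and (4) fails in the new model.

5\. The processes in Theorems 2 and 3 depend on $\mathcal G$ and are in general not explicit. The necessity proofs of these two theorems use regression functions with discontinuities away from $x_0$, as (1) and (2) permit. For everywhere smooth $M$, necessity is asserted only in Theorem 4. We make no claim about a rate for $\bar x_n$, or about the particular density of [1] under the weaker conditions.
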